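# The Greedy Rank Blow-up for Weighted Low Rank Approximation Is Nearly Optimal Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted low rank approximation is NP-hard, but it admits a bi-criteria guarantee for arbitrary weights. Suppose the error is measured in the entrywise $\ell_p$ norm, $p\ge2$, and the rank $k$ target has at most $\Lambda$ times the mass of the input. Then a greedy algorithm achieves any fixed additive error while increasing the rank by a factor $O(\Lambda^{2/p})$. Bhaskara, Ruwanpathirana and Wijewardena, who introduced this setting, asked whether a dependence on $\Lambda$ is necessary. We show that it is, and that the exponent $2/p$ is optimal. For every $p\ge2$, every $\delta>0$ and every sufficiently large constant $\Lambda$, achieving rank $k\Lambda^{2/p-\delta}$ is NP-hard when $k$ is part of the input. This holds even if the target fits almost perfectly and the output need only do slightly better than the zero matrix. For squared error, we also obtain nearly tight bounds in terms of the accuracy, in terms of the ratio between the weights, and for matrix completion with bounded entries.

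## 1 Introduction

In weighted low rank approximation we are given a matrix $A\in\mathbb R^{d\times n}$, weights $W\in[0,1]^{d\times n}$ and an integer $k$. We look for a matrix $L$ of rank at most $k$ that minimizes

$$Cost_p(L):=\sum_{i,j}W_{ij}\,|A_{ij}-L_{ij}|^p .$$

The case $p=2$ is a standard model for data of uneven reliability [Srebro and Jaakkola, 2003], and binary weights give matrix completion. The problem is NP-hard [Gillis and Glineur, 2011]. Most provable algorithms therefore assume structure in $W$, such as low rank or low communication complexity [Razenshteyn et al., 2016, Musco et al., 2021, Woodruff and Yasuda, 2024].

[Bhaskara et al., 2021] moved the assumption from the weights to the target. Write $\|X\|_{F_p}^p=\sum_{i,j}|X_{ij}|^p$. They suppose that some $L$ of rank at most $k$ satisfies

$$Cost_p(L)\le\Gamma\qquad\text{and}\qquad\|L\|_{F_p}^p\le\Lambda\|A\|_{F_p}^p, \tag{1}$$

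and show that a greedy algorithm finds $L'$ with

$$Cost_p(L')\le\Gamma+\epsilon\|A\|_{F_p}^p. \tag{2}$$

The rank of $L'$ is $O(k\Lambda/\epsilon^2)$ for $p=2$ and $O_p(k^2\Lambda^{2/p}/\epsilon^{1+2/p})$ for $p>2$. The analysis for $p>2$ was later sharpened by [Woodruff and Yasuda, 2023]. Bhaskara et al. left open whether any dependence on $\Lambda$ is needed, and asked for lower bounds in this parameter.

The closest hardness results concern different regimes. [Hardt et al., 2014] rule out a constant factor increase in the rank for matrix completion, under a conjecture on graph coloring. Their total error is $\epsilon n$ on an $n\times n$ matrix, which corresponds to $\Lambda$ of order $n$. [Chawin and Haviv, 2025] prove NP-hardness for a rank increase of order $1/(\alpha^2\log(1/\alpha))$ when the output is bounded and must be within $\alpha$ of *every* revealed entry. Guarantee (2) is much weaker than this, since it lets an algorithm give up on a constant fraction of the entries.

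A related line of work minimizes general convex functions of condition number $\kappa$, with a rank or sparsity overhead essentially linear in $\kappa$ [Axiotis and Sviridenko, 2022]. For sparse least squares, [Lin et al., 2026] show that this exponent is optimal under a form of the Small-Set Expansion Hypothesis. Their objective couples pairs of coordinates. In our problem each term of the objective involves a single entry, so all coupling has to come from the rank constraint.

**Goals.** We aim to determine the factor by which a polynomial time algorithm must increase the rank in order to achieve (2). We focus on constant $\Lambda$ and $\epsilon$, where the greedy guarantee is most useful.

### 1.1 Our results

Throughout, $k$ is part of the input, and $p,\Lambda$ and the error parameters are fixed constants. Our main result is the following.

**Theorem 1.** *Let $p\ge2$ and $\delta\in(0,1)$. There are $\Lambda_0$ and $D$, depending only on $p$ and $\delta$, such that for every $\Lambda\ge\Lambda_0$ and $\eta\in(0,1)$ it is NP-hard, given $(A,W,k)$ with $A\neq 0$, to distinguish between:*

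- *Yes: some $L$ of rank at most $k$ has $\|L\|_{F_p}^p\le\Lambda\|A\|_{F_p}^p$ and $Cost_p(L)\le\eta\|A\|_{F_p}^p$.*
- *No: every $L'$ of rank at most $k\Lambda^{2/p-\delta}$ has $Cost_p(L')\ge(1-\delta)\|A\|_{F_p}^p$.*

*The entries of $A$, and of $L$ in the Yes case, are integers in $[-D,D]$. The weights take two values, $1$ and a power of two $\lambda>\eta/(4\Lambda)$. They equal $1$ on the support of $A$, and on at least a $1/(D+1)$ fraction of all entries.*

The No case places no restriction on the norm of $L'$. It says that no matrix of the allowed rank does much better than zero.

**Corollary 2.** *Assume $P\ne NP$, and fix $p\ge2$ and $\epsilon,\delta\in(0,1)$. For every sufficiently large $\Lambda$, no polynomial time algorithm achieves (2) under assumption (1) with rank at most $k\Lambda^{2/p-\delta}$.*

The exponent is matched by the greedy algorithm itself.

**Proposition 3.** *Let $p\ge2$. After $t\ge1$ iterations, the algorithm of [Bhaskara et al., 2021] holds a matrix $X_t$ of rank at most $t$ such that, for every $L$ of rank at most $k$,*

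$$Cost_p(X_t)\le Cost_p(L)+O_p\!\left(k\,\|L\|_{F_p}^2\|A\|_{F_p}^{p-2}/t\right).$$

*In particular, under (1), rank $O_p(k\Lambda^{2/p}/\epsilon)$ suffices for (2).*

We include Proposition 3 for comparison and do not claim it as new. For $p=2$ it is the usual rate of greedy rank one methods [Shalev-Shwartz et al., 2011]. For $p>2$, see also [Woodruff and Yasuda, 2023, Section 7.3]. Together with Corollary 2, it shows that the best rank blow-up achievable in polynomial time is $\Lambda^{2/p\pm o(1)}$ for fixed $\epsilon$, unless $P=NP$.

**Remark.** Since $\Lambda$ is a constant in Theorem 1, the lower bound also applies to running times $f(\Lambda,\epsilon)\cdot\mathrm{poly}(n,d)$ for any $f$. The rank $k$ grows with the instance. The theorem therefore concerns rank bounds that are linear in $k$, and it makes no claim about fixed $k$.

For squared error, the hardness persists with binary weights.

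**Theorem 4.** *For $p=2$, the distinguishing problem of Theorem 1 is also NP-hard for binary $W$. Moreover, for every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently small $\epsilon>0$ and all $\eta>0$. Given $k$ and a partial matrix with entries in $[-1,1]$, of which at least a $c$ fraction is revealed, it is NP-hard to distinguish between:*

- *Yes: some matrix of rank at most $k$ with entries in $[-1,1]$ has mean squared error at most $\eta$ on the revealed entries.*
- *No: every matrix of rank at most $k/\epsilon^{1-\delta}$ has mean squared error at least $\epsilon$ on the revealed entries.*

In the Yes case, Proposition 3 achieves mean squared error $\eta+\epsilon$ with rank $O(k/(c\epsilon))$, so this exponent is also optimal. The same is true of the two bounds below.

**Corollary 5.** *Assume $P\neq NP$, and let $p=2$ and $\delta\in(0,1)$.*

*(a) Let $\Lambda\ge2$ and $\epsilon\le1/4$, with $\Lambda/\epsilon$ sufficiently large. No polynomial time algorithm achieves (2) under (1) with rank at most $k(\Lambda/\epsilon)^{1-\delta}$.*

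*(b) Let $C\ge1$, and let $\kappa$ be sufficiently large in terms of $C$ and $\delta$. For weights in $[1/\kappa,1]$, no polynomial time algorithm finds a matrix of rank at most $k\kappa^{1-\delta}$ whose cost is at most $C$ times the optimal rank $k$ cost.*

### 1.2 Notation and overview

In Section 2 we view a column as a function on the set of rows. Norms and inner products of columns are taken there with respect to the uniform probability measure, which does not affect the ratios in Theorem 1. We write $P_Y$ for the orthogonal projection onto a subspace $Y$.

Section 2 proves Theorem 1 and Corollary 2. Section 3 proves the results for squared error, and Section 4 proves Proposition 3.

## 2 Hardness for $\ell_p$ error

**Outline.** We reduce from projection games. We build an orthonormal family of $\pm1$ functions, called atoms, in which a labeling of the game selects a $1/Q$ fraction, where $Q\approx\Lambda$.

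Each column is a local test. It comes with $Q$ candidate vectors, each a sum of $D$ atoms, and every label of the tested vertex corresponds to one candidate. All candidates agree on a $1/Q$ fraction of the rows, and the column of $A$ equals their common value there. They also vanish together on a constant fraction of the rows, where we ask for the value zero with full weight. A good labeling supplies all $D$ atoms of one candidate. A subspace that lacks part of every candidate cannot produce the required cancellations, so any vector in it with low cost is too short to correlate with $A$.

The main difficulty is that the output's column space is arbitrary and need not be spanned by atoms. We handle this by spreading the atoms so widely that a fixed subspace looks diagonal to a random test.

Reading a sparse solution as lists of labels goes back at least to [Arora et al., 1997]. Turning Fourier structure into a rank bound is in the spirit of [Sherstov, 2011]. A penalty on disagreement combined with a small ridge term also appears in [Lin et al., 2026].

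### 2.1 Projection games and parameters

A projection game consists of a bipartite multigraph with edge set $E$ and no isolated vertices, a left alphabet $\Sigma$, a right alphabet $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The value of the game is the largest fraction of edges satisfied by a labeling.

**Theorem 6** ([Minzer and Zheng, 2024])**.** *For every $\gamma>0$, every sufficiently large power of two $q$, and every $\xi>0$, it is NP-hard to distinguish whether a projection game with $|\Sigma|,|\Sigma'|\le q$ has value at least $1-\xi$ or at most $q^{\gamma-1}$.*

Set $\gamma=\delta/10$, and let $D$ be the least even integer with $D\ge(p+2)/\gamma$. Let $q$ be the largest power of two with $2q^{p/2+2p\gamma}\le\Lambda$. Let $Q$ be the least power of two with $Q\ge q^{p/2+2p\gamma}$, and put $r=q^{1-5\gamma}$. Since $(1-5\gamma)/(p/2+2p\gamma)\ge2/p-9\gamma$, for large $\Lambda$ we have

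$$q\le Q\le\min(\Lambda,q^p),\qquad \sqrt q\,Q^{-1/p}\le q^{-2\gamma},\qquad r\ge\Lambda^{2/p-\delta}. \tag{3}$$

Below, "$q$ large" always means large in terms of $p$ and $\delta$ only. These requirements determine $\Lambda_0$.

Let $\lambda$ be the power of two in $(\eta/(4\Lambda),\,\eta/(2\Lambda)]$, and define the constants

$$\xi=\frac{\eta}{4D},\qquad \rho=\frac{\min(\eta,\delta)}{10},\qquad \tau=\frac{\lambda}{2D^{p+1}Q^2},$$

$$K=16D^4Q^{q+5},\qquad M=\left\lceil\frac{2(D+1)^4KQ^{K+q+1}}{\rho\tau^2}\right\rceil .$$

We start from a game given by Theorem 6. Let $G=\mathbb F_2^{\log_2Q}$, and regard $\Sigma$ and $\Sigma'$ as subsets of $G$.

### 2.2 The reduction

**Blocks and atoms.** A *position* is a pair $(\ell,j)\in[K]\times[M]$, and $\ell$ is its *slot*. A *block* is a triple $\beta=(e,J,\omega)$, where $e\in E$, $J\in[M]^K$, and $\omega:G^K\to G$ is any function. The block *belongs to* the right endpoint of $e$, and its positions are $(\ell,J_\ell)$ for $\ell\in[K]$.

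An *atom* is a pair $\alpha=(\beta,z)$ with $z\in G^K$. Its *color* is $\omega(z)$, and it belongs to the same vertex as $\beta$. Let $\mathcal B$ and $\mathcal A$ be the sets of blocks and atoms. Put $N=|\mathcal A|=|\mathcal B|Q^K$ and $k=N/Q$.

**Rows.** Let $X$ be a multiset in $\{\pm1\}^{\mathcal B}$ such that any $2D+2$ coordinates of a random element are independent uniform signs. Such an $X$ can be constructed in time $|\mathcal B|^{O(D)}$ [Alon et al., 1986]. The rows are the pairs $(x,b)\in X\times G^{[K]\times[M]}$.

A *frequency* is a pair $\theta=(B,\zeta)$ with $B\subseteq\mathcal B$ and $\zeta\in G^{[K]\times[M]}$. It defines the function

$$\chi_\theta(x,b)=(-1)^{\zeta\cdot b}\prod_{\beta\in B}x_\beta .$$

We add frequencies using symmetric difference in the first component, so that $\chi_\theta\chi_{\theta'}=\chi_{\theta+\theta'}$. Let $\Theta$ be the set of frequencies with $|B|\le D+1$. The functions $\chi_\theta$, $\theta\in\Theta$, are orthonormal.

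We identify the atom $(\beta,z)$ with the frequency $(\{\beta\},\zeta)$, where $\zeta$ equals $z_\ell$ at position $(\ell,J_\ell)$ and is zero elsewhere. For $\mathcal S\subseteq\Theta$, we write $P_{\mathcal S}$ for the projection onto the span of $\{\chi_\theta:\theta\in\mathcal S\}$.

**Tests.** For $s\in G$, let $s^{(\ell)}\in G^K$ have $s$ in coordinate $\ell$ and zeros elsewhere. To draw a random test, choose the left endpoint $u$ of a uniform edge, and a uniform position $(\ell,j)$. Then, independently for each $i\in[D]$:

1. Choose a uniform edge $e_i=(u,v_i)$ at $u$, and a uniform edge $e_i'$ at $v_i$.
2. Choose $z_i\in G^K$ uniformly, and choose $J^i\in[M]^K$ uniformly subject to $J^i_\ell=j$.
3. Choose $\omega_i$ uniformly subject to $\omega_i(z_i+s^{(\ell)})=\pi_{e_i}(s)$ for all $s\in\Sigma$.

Put $\beta_i=(e_i',J^i,\omega_i)$. The atoms of the test are

$$\theta_{i,s}=(\beta_i,\ z_i+s^{(\ell)}),\qquad i\in[D],\ s\in G.$$

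We use two properties of this distribution.

**(T1)** For all $i,s$, every atom $\alpha$ and every slot $\ell_0$, we have $\Pr[\theta_{i,s}=\alpha,\ \ell=\ell_0]\le Q^q/(NK)$. Indeed, without the constraint in step 3 the pair $(\theta_{i,s},\ell)$ would be uniform, and the constraint multiplies probabilities by at most $Q^{|\Sigma|}$.

**(T2)** Let $i'\ne i$. Given $u,\ell,j$ and all choices made for index $i$, each $J^{i'}_{\ell'}$ with $\ell'\ne\ell$ is uniform in $[M]$.

A test is *generic* if, for all $i\neq i'$, the only common position of $\beta_i$ and $\beta_{i'}$ is $(\ell,j)$. In particular, its $D$ blocks are distinct. By (T2), a test fails to be generic with probability at most $D^2K/M\le\rho/2$.

**Columns.** The number $n_0$ of possible tests is polynomial in the size of the game. For each generic test, of probability $\pi$, we create $\lfloor\pi\lceil2n_0/\rho\rceil\rfloor$ identical columns. A uniformly random column is then within total variation distance $\rho$ of a random test.

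For a generic test, write

$$H_i=\chi_{\theta_{i,0}},\qquad h=\sum_{i=1}^DH_i,\qquad b_*=b_{\ell,j}.$$

Note that $\chi_{\theta_{i,s}}=(-1)^{s\cdot b_*}H_i$. The corresponding columns of $A$ and $W$ are

$$\mathbf a=h\cdot\mathbf 1[b_*=0],\qquad \mathbf w=\begin{cases}1&\text{if }b_*=0\text{ or }h=0,\\ \lambda&\text{otherwise.}\end{cases}$$

This completes the reduction, which runs in deterministic polynomial time.

Since the blocks are distinct, $H_1,\dots,H_D$ are independent uniform signs, and they are independent of $b_*$. Thus every column satisfies

$$\|\mathbf a\|_p^p=m_p/Q,\qquad\text{where } m_p:=\mathbb E|h|^p\in[1,D^p].$$

Also $p_0:=\Pr[h=0]\ge1/(D+1)$, which gives the stated fraction of unit weights.

**Lemma 7.** *If the game has value at least $1-\xi$, then the Yes case of Theorem 1 holds.*

*Proof.* Let $\sigma$ be an optimal labeling. Select every atom whose color is $\sigma(v)$, where $v$ is the vertex it belongs to. Exactly $N/Q=k$ atoms are selected.

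If $\sigma$ satisfies all the edges $e_1,\dots,e_D$ of a test, then each $\theta_{i,\sigma(u)}$ is selected. In that case let the column of $L$ be

$$\sum_i\chi_{\theta_{i,\sigma(u)}}=(-1)^{\sigma(u)\cdot b_*}\,h .$$

It agrees with $\mathbf a$ wherever $\mathbf w=1$, so its cost is at most $\lambda m_p$. Set all other columns to zero. They form at most a $D\xi+\rho$ fraction.

The matrix $L$ has rank at most $k$ and integer entries in $[-D,D]$, and $\|L\|_{F_p}^p\le Q\|A\|_{F_p}^p$. Its cost is at most $(\lambda Q+D\xi+\rho)\|A\|_{F_p}^p\le\eta\|A\|_{F_p}^p$. □

### 2.3 Single column analysis

Fix a subspace $Y$ of dimension at most $rk$, and note that $rk\le N$. Let $Y'=P_{\mathcal A}Y$. Let $\Pi$ be the orthogonal projection onto $Y'$, written as an $N\times N$ matrix in the basis of atoms.

For a test and a set $S\subseteq[D]$, write $\theta_S=\sum_{i\in S}\theta_{i,0}$. Define

$$\mathcal N=\{\alpha+\theta_S:\ \alpha\in\mathcal A,\ S\subseteq[D],\ |S|\text{ even}\}\setminus\mathcal A .$$

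This is a subset of $\Theta$. A generic test is *good* if the following four conditions hold.

**(G1)** $\sum_{\theta\in\mathcal N}\|P_Y\chi_\theta\|_2^2\le\tau^2$.

**(G2)** $\sum_{(i,s)\ne(i',s')}\Pi(\theta_{i,s},\theta_{i',s'})^2\le(4DQ)^{-2}$.

**(G3)** For every $s\in G$ there is an $i$ with $\Pi(\theta_{i,s},\theta_{i,s})\le1/2$.

**(G4)** $\sum_{i,s}\Pi(\theta_{i,s},\theta_{i,s})\le2Dq$.

Let $Z=\mathbf 1[h=0]$. The next lemma shows that no vector of $Y'$ is relatively small on the zeros of $h$.

**Lemma 8.** *For a good test, every $y'\in Y'$ satisfies $\|y'\|_2\le3D\|Zy'\|_2$.*

*Proof.* Since $Z$ is an even function of $H_1,\dots,H_D$, we have

$$Z=\sum_{|S|\text{ even}}\hat Z(S)\,\chi_{\theta_S}. \tag{4}$$

Here $\hat Z(\emptyset)=p_0$. By symmetry and the identity $\mathbb E[Zh^2]=0$, we have $\hat Z(S)=-p_0/(D-1)$ when $|S|=2$.

Consider the matrix with entries $\langle\chi_\alpha,Z\chi_{\alpha'}\rangle$, indexed by atoms. A set $S$ contributes to an entry exactly when $\alpha+\alpha'=\theta_S$. The frequency $\theta_S$ contains $|S|$ blocks, so this requires $|S|\le2$. The empty set contributes $p_0I$.

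Suppose $S=\{i,i'\}$ contributes. Up to order, $\alpha$ lies in block $\beta_i$, $\alpha'$ lies in block $\beta_{i'}$, and $\alpha+\theta_{i,0}=\alpha'+\theta_{i',0}$. The left side is supported on the positions of $\beta_i$, and the right side on those of $\beta_{i'}$. The test is generic, so both are supported on $(\ell,j)$. Hence $\alpha=\theta_{i,s}$ and $\alpha'=\theta_{i',s}$ for a common $s$. Conversely, every such pair sums to $\theta_S$.

The matrix is therefore block diagonal. It equals $p_0I$ on the atoms outside the test. For each $s$, on the atoms $\theta_{1,s},\dots,\theta_{D,s}$ it equals

$$p_0\,\frac D{D-1}\Big(I-\frac1D\mathbf 1\mathbf 1^T\Big).$$

Let $\mathcal C$ be the span of the orthonormal vectors $c_s=D^{-1/2}\sum_i\chi_{\theta_{i,s}}$. We conclude that

$$\|Zy'\|_2^2\ge p_0\left(\|y'\|_2^2-\|P_{\mathcal C}y'\|_2^2\right).$$

Now split the restriction of $\Pi$ to the atoms of the test into its diagonal and off-diagonal parts. The compression of the diagonal part to $\mathcal C$ is diagonal in the basis $(c_s)$, with entries at most $1-1/(2D)$ by (G3). The off-diagonal part has operator norm at most $1/(4D)$ by (G2). Thus

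$$\|P_{\mathcal C}\Pi\|^2=\|P_{\mathcal C}\Pi P_{\mathcal C}\|\le1-\frac1{4D}.$$

Since $y'=\Pi y'$, we obtain $\|Zy'\|_2^2\ge\|y'\|_2^2/(4D(D+1))\ge\|y'\|_2^2/(9D^2)$. □

**Lemma 9.** *Let $q$ be large. For a good test, every $y\in Y$ satisfies*

$$\mathbb E\big[\mathbf w\,|\mathbf a-y|^p\big]\ge(1-q^{-\gamma})\,m_p/Q.$$

*Proof.* We may assume that the left side is at most $m_p/Q\le D^p/Q$. On the zeros of $h$ we have $\mathbf a=0$ and $\mathbf w=1$. Therefore

$$\|Zy\|_2\le\|Zy\|_p\le DQ^{-1/p}.$$

Since $\mathbf w\ge\lambda$, we also have $\|y\|_2\le\|\mathbf a\|_p+\|\mathbf a-y\|_p\le2D/\lambda$. As $\langle y,\chi_\theta\rangle=\langle y,P_Y\chi_\theta\rangle$, condition (G1) gives

$$\|P_{\mathcal N}y\|_2\le\tau\|y\|_2\le D^{-p}Q^{-2}. \tag{5}$$

Let $y'=P_{\mathcal A}y\in Y'$. By (4), all frequencies of $Zy'$ lie in $\mathcal A\cup\mathcal N$. Hence

$$\|Zy'\|_2^2=\langle y',Zy'\rangle=\langle Zy,Zy'\rangle-\langle P_{\mathcal N}y,Zy'\rangle .$$

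It follows that $\|Zy'\|_2\le\|Zy\|_2+\|P_{\mathcal N}y\|_2\le2DQ^{-1/p}$. Lemma 8 now gives

$$\|y'\|_2\le6D^2Q^{-1/p}. \tag{6}$$

Next we bound the correlation of $y$ with $g:=\mathbf 1[b_*=0]\,|h|^{p-2}h$. We have $\mathbf 1[b_*=0]=Q^{-1}\sum_s(-1)^{s\cdot b_*}$. The function $|h|^{p-2}h$ is odd in $H_1,\dots,H_D$, and by symmetry its coefficient on each $H_i$ is $m_p/D$. Multiplying the two expansions gives

$$g=\frac{m_p}{DQ}\,g_0+g_1,\qquad g_0=\sum_{i,s}\chi_{\theta_{i,s}} .$$

The frequencies of $g_1$ have the form $\theta_{i,s}+\theta_{S\setminus\{i\}}$, with $i\in S$ and $|S|\ge3$ odd. They all lie in $\mathcal N$, and $\|g_1\|_2\le\|g\|_2\le D^{p-1}$. By (G4) and (G2),

$$\|\Pi g_0\|_2^2=\langle g_0,\Pi g_0\rangle\le2Dq+\tfrac14\le4Dq.$$

Combining this with (5), (6) and (3), we get

$$\langle g,y\rangle\le\frac{m_p}{DQ}\,\|\Pi g_0\|_2\|y'\|_2+Q^{-2}\le\frac{m_p}{Q}\left(12D^{3/2}q^{-2\gamma}+\frac1Q\right)\le\frac{m_p}{Q}\cdot\frac{q^{-\gamma}}p$$

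for large $q$. Finally, convexity of $|\cdot|^p$ gives

$$\mathbb E\big[\mathbf w|\mathbf a-y|^p\big]\ge\mathbb E\big[\mathbf 1[b_*=0]\,|\mathbf a-y|^p\big]\ge\frac{m_p}Q-p\langle g,y\rangle ,$$

which proves the lemma. □

### 2.4 Most tests are good

The subspace $Y$ remains fixed, and probabilities are over a random test. Conditions (G1) and (G2) do not depend on the value of the game.

**Lemma 10.** *The probability that a test is generic and violates (G1) is at most $q^{-\gamma}$.*

*Proof.* Fix $\theta=(B,\zeta)\in\Theta\setminus\mathcal A$. Every element of $\mathcal N$ has an odd number of blocks, so assume that $|B|$ is odd. We *mark* at most $(D+1)K$ positions, depending only on $\theta$. If $|B|\ge3$, mark all positions of all blocks of $B$. If $B=\{\beta\}$, mark one position in the support of $\zeta$ that is not a position of $\beta$. Such a position exists because $\theta$ is not an atom.

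Suppose the test is generic and $\theta=\alpha+\theta_S\in\mathcal N$. Then $|S|\ge2$. We claim that there are $i\ne i'$ such that $\beta_i\in B$ and $\beta_{i'}$ has a marked position outside slot $\ell$.

If $|B|\ge3$, then $B$ contains two of the blocks $\beta_1,\dots,\beta_D$, and the claim follows since $K\geq 2$. If $|B|=1$, then $S=\{i,i'\}$, where $B=\{\beta_i\}$ and $\alpha$ lies in block $\beta_{i'}$. In this case $\zeta$ is supported on the positions of $\beta_i$ and $\beta_{i'}$. The marked position is then a position of $\beta_{i'}$ but not of $\beta_i$, so it lies outside slot $\ell$.

By (T1), $\Pr[\beta_i=\beta]\le Q^q/|\mathcal B|$ for every block $\beta$. The claim and (T2) therefore give

$$\Pr[\text{generic and }\theta\in\mathcal N]\le D^2\cdot\frac{(D+1)Q^q}{|\mathcal B|}\cdot\frac{(D+1)K}{M}.$$

Orthonormality gives $\sum_{\theta\in\Theta}\|P_Y\chi_\theta\|_2^2\le\dim Y\le|\mathcal B|Q^K$. Hence the sum in (G1), counted as zero for tests that are not generic, has expectation at most $(D+1)^4KQ^{K+q}/M\le\tau^2/Q$. Markov's inequality completes the proof. □

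**Lemma 11.** *Condition (G2) fails with probability at most $q^{-\gamma}$.*

*Proof.* Fix $(i,s)\ne(i',s')$ and atoms $\alpha,\alpha'$. We claim that

$$\Pr[\theta_{i,s}=\alpha,\ \theta_{i',s'}=\alpha']\le\frac{Q^q}{NK}.$$

If $i=i'$, the two atoms differ exactly in coordinate $\ell$. The pair $(\alpha,\alpha')$ thus determines $\ell$, and (T1) applies. If $i\ne i'$, then (T1) and (T2) give the bound $Q^q/(NM)$, and $M\ge K$.

Since $\sum_{\alpha,\alpha'}\Pi(\alpha,\alpha')^2=\dim Y'\le N$, the sum in (G2) has expectation at most $(DQ)^2Q^q/K=(4DQ)^{-2}/Q$. Now apply Markov's inequality. □

For the remaining conditions, we read the diagonal of $\Pi$ as fractional lists of labels. Its entries lie in $[0,1]$, and their mean is at most $rk/N=r/Q$.

**Notation.** Let $v$ be a right vertex, $c=(\ell,j)$ a position, and $t\in G$. Define $\psi_{v,c}(t)$ as the mean of $\Pi(\alpha,\alpha)$ over the atoms $\alpha$ of color $t$ that belong to $v$ and whose block has position $c$. Put $\Psi_{v,c}=\sum_t\psi_{v,c}(t)$. If $v$ is the right endpoint of a uniform edge and $c$ is uniform, then

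$$\mathbb E\,\Psi_{v,c}\le r. \tag{7}$$

For a left vertex $u$ and $s\in G$, define

$$\phi_{u,c}(s)=\mathbb E\big[\Pi(\theta_{1,s},\theta_{1,s})\mid u,c\big],\qquad
\tilde\phi_{u,c}(s)=\begin{cases}\mathbb E_{e}\,\psi_{v,c}(\pi_e(s))&s\in\Sigma,\\ \mathbb E_{e}\,\Psi_{v,c}/Q&s\notin\Sigma,\end{cases}$$

where $e=(u,v)$ is a uniform edge at $u$. The quantity $\phi$ accounts for all the colors prescribed in step 3, while $\tilde\phi$ accounts only for the color of the atom $\theta_{1,s}$ itself. They are close because there are many slots.

**Lemma 12.** *We have $\mathbb E_{u,c}\sum_{s\in G}|\phi_{u,c}(s)-\tilde\phi_{u,c}(s)|\le q^{-2\gamma}$.*

*Proof.* Fix $s$, and fix the values $e_1=e$, $e_1'=e'$ and $J^1=J$. The slot $\ell$ is uniform and independent of these values.

Let $(\omega,z)$ be uniform, subject to $\omega(z)=\pi_e(s)$ in case $s\in\Sigma$. Let $F(\omega,z)\in[0,1]$ be the diagonal entry of $\Pi$ at the atom $((e',J,\omega),z)$. For $\ell\in[K]$, define the event

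$$\mathcal E_\ell=\left\{\omega\big(z+(s+s')^{(\ell)}\big)=\pi_e(s')\ \text{ for all }s'\in\Sigma\setminus\{s\}\right\}.$$

For each $z$, these events concern disjoint sets of points, none containing $z$. Their common probability $\nu\ge Q^{-q}$ does not depend on $z$. They are therefore independent, and the functions $\mathbf 1_{\mathcal E_\ell}/\nu-1$ are orthogonal, with squared norms at most $Q^q$. Bessel's inequality gives

$$\sum_{\ell=1}^K\big(\mathbb E[F\mid\mathcal E_\ell]-\mathbb EF\big)^2\le Q^q .$$

In a test with slot $\ell$, the pair $(\omega_1,z_1+s^{(\ell)})$ is distributed as $(\omega,z)$ conditioned on $\mathcal E_\ell$. Hence $\phi_{u,c}(s)$ and $\tilde\phi_{u,c}(s)$ are the averages of $\mathbb E[F\mid\mathcal E_\ell]$ and $\mathbb EF$, respectively, over $(e,e',J)$ given $(u,c)$. By Jensen's inequality,

$$\mathbb E_{u,c}|\phi_{u,c}(s)-\tilde\phi_{u,c}(s)|\le(Q^q/K)^{1/2}\le Q^{-2}.$$

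Summing over $s$ gives the bound $1/Q\le q^{-2\gamma}$. □

**Lemma 13.** *Suppose the game has value at most $q^{\gamma-1}$, and $q$ is large. Then (G3) fails with probability at most $5q^{-\gamma}$, and (G4) fails with probability at most $q^{-\gamma}$.*

*Proof.* Put $r'=q^{1-3\gamma}$ and fix $c$. Give each left vertex $u$ a label $s\in\Sigma$ that maximizes $\tilde\phi_{u,c}(s)$. Give each right vertex $v$ with $\Psi_{v,c}\le r'$ a random label that equals each $t\in\Sigma'$ with probability at least $\psi_{v,c}(t)/r'$. Label the other right vertices arbitrarily. Since $\psi\le1$, the expected fraction of satisfied edges is at least

$$\frac1{r'}\Big(\mathbb E_u\max_{s\in\Sigma}\tilde\phi_{u,c}(s)-\Pr_v[\Psi_{v,c}>r']\Big).$$

This is at most $q^{\gamma-1}$. Averaging over $c$ and using (7), we get

$$\mathbb E_{u,c}\max_{s\in\Sigma}\tilde\phi_{u,c}(s)\le r'q^{\gamma-1}+r/r'=2q^{-2\gamma}.$$

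For $s\notin\Sigma$, the value $\tilde\phi_{u,c}(s)$ does not depend on $s$, and its mean is at most $r/Q\le q^{-2\gamma}$. With Lemma 12, this gives $\mathbb E_{u,c}\max_{s\in G}\phi_{u,c}(s)\le4q^{-2\gamma}$.

Thus $\max_s\phi_{u,c}(s)\le q^{-\gamma}$, except with probability $4q^{-\gamma}$. Given such a pair $(u,c)$, the choices for $i=1,\dots,D$ are independent and identically distributed. Markov's inequality and a union bound over $s$ show that (G3) then fails with probability at most

$$Q\,(2q^{-\gamma})^D\le2^Dq^{-2}\le q^{-\gamma}.$$

In (G4), the terms with $s\in\Sigma$ contribute at most $Dq$. By (7) and Lemma 12, the other terms have total expectation at most $D(r+1)\le2Dr$. They exceed $Dq$ with probability at most $2r/q\le q^{-\gamma}$. □

We can now prove the main theorem.

*Proof of Theorem 1.* Lemma 7 handles games of value at least $1-\xi$. Suppose the value is at most $q^{\gamma-1}$, and let $L'$ have rank at most $k\Lambda^{2/p-\delta}$. By (3), its column space $Y$ has dimension at most $rk$.

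Every column comes from a generic test. By Lemmas 10, 11 and 13, all but an $8q^{-\gamma}+\rho$ fraction of the columns come from good tests. For large $q$, Lemma 9 gives

$$Cost_p(L')\ge(1-8q^{-\gamma}-\rho)(1-q^{-\gamma})\|A\|_{F_p}^p\ge(1-\delta)\|A\|_{F_p}^p. \qquad\square$$

*Proof of Corollary 2.* Let $\eta=(1-\epsilon)/3$, and apply Theorem 1 with $\min(\delta,\eta)$ in place of $\delta$. In the Yes case, the algorithm would return a matrix of the allowed rank with cost at most $(\eta+\epsilon)\|A\|_{F_p}^p=(1-2\eta)\|A\|_{F_p}^p$. In the No case, every such matrix has cost at least $(1-\eta)\|A\|_{F_p}^p$. Checking the rank and cost of the output distinguishes the two cases. □

## 3 Further results for squared error

### 3.1 Binary weights

We replace the small weight $\lambda$ by revealing a $\lambda$ fraction of the corresponding entries. To analyze this for an arbitrary column space, we first reduce its leverage scores. These are the squared row norms of a matrix whose columns form an orthonormal basis of the space.

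**Lemma 14** (Lemma 1 of [Cohen et al., 2015])**.** *For every real matrix $U$ with $R$ columns and every $\alpha>0$, there is a diagonal matrix $T$ with entries in $[0,1]$, of which at most $R/\alpha$ on the diagonal differ from $1$, such that all leverage scores of $TU$ are at most $\alpha$.*

In this subsection, vectors have the usual Euclidean norm. We write $\overline{Cost}$ for $Cost_2$ divided by the number of entries of the matrix, and put $\mu=\|A\|_F^2/(dn)$.

**Lemma 15.** *Let $(A,W)$ be an instance from Theorem 1 with $p=2$, and fix $\nu\in(0,1)$. In polynomial time we can construct $(\hat A,\hat W)$, where $\hat W$ is binary and $\hat A$ is obtained from $A$ by repeating all rows equally often and all columns equally often, such that:*

*(a) Repeating the rows and columns of any $L$ in the same way preserves $\overline{Cost}(L)$. Entries of weight $1$ keep weight $1$.*

*(b) For every $\hat L$ there is an $L'$ for the original instance with $\operatorname{rank}L'\le\operatorname{rank}\hat L$ and*

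$$(1-\nu)\,\overline{Cost}(L')\le\overline{Cost}(\hat L)+3\nu\mu .$$

*Proof.* Put $\vartheta=\nu\lambda/2$, $\alpha=\nu\vartheta^2/d$ and $m=\lceil D^2dn/(\alpha\nu)\rceil$. Repeat each row $m$ times.

Let $\Phi$ be a polynomial size family of maps $[dm]\to\{0,1\}$ whose values are pairwise independent with mean $\lambda$. Since $\lambda$ is a power of two, affine maps over a field of characteristic two provide such a family. Repeat each column once for every $\varphi\in\Phi$, and let $W^\circ$ be the repeated weight matrix. In the copy indexed by $\varphi$, replace a weight $\lambda$ in row $i$ by $\varphi(i)$. This defines $\hat W$, and (a) follows by averaging over $\varphi$.

For (b), we may assume that $R=\operatorname{rank}\hat L\le d$, since otherwise $L'=A$ works. Apply Lemma 14 to a basis of the column space of $\hat L$. For $t\in[0,1]$ we have $(a-ty)^2\le(a-y)^2+a^2$. Since $\mu\ge1/(dn)$, it follows that

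$$\overline{Cost}(T\hat L)\le\overline{Cost}(\hat L)+\frac{D^2R}{\alpha dm}\le\overline{Cost}(\hat L)+\nu\mu .$$

Let $u_1,\dots,u_{dm}$ be the rows of an orthonormal basis of the column space of $T\hat L$, so that $\|u_i\|^2\le\alpha$. For a column with weights $\hat w$ in $\hat W$ and $w$ in $W^\circ$, define

$$\Delta=\sum_i(\hat w_i-w_i)\,u_iu_i^T .$$

Pairwise independence gives $\mathbb E_\varphi\|\Delta\|_F^2\le\sum_i\|u_i\|^4\le\alpha d$. Call the column *typical* if $\|\Delta\|_F\le\vartheta$. At most a $\nu$ fraction of the copies of each original column are not typical.

Consider a typical column, with entries $y$ in $T\hat L$ and $a$ in $\hat A$. Let $f$ and $\hat f$ be its costs under $w$ and $\hat w$. The two weight vectors differ only where $a=0$, so

$$f-\hat f\le\vartheta\|y\|^2\le\vartheta\left(2\|a\|^2+2f/\lambda\right)\le\nu\|a\|^2+\nu f .$$

Replace the columns of $T\hat L$ that are not typical by zero. The resulting matrix has rank at most $R$, and its average cost $\bar f$ under $W^\circ$ satisfies $(1-\nu)\bar f\le\overline{Cost}(\hat L)+3\nu\mu$.

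Finally, average this matrix over the copies of each row and column to obtain $L'$. Averaging does not increase the rank, and by convexity $\overline{Cost}(L')\le\bar f$. □

*Proof of Theorem 4.* Apply Theorem 1 with $\delta/2$ in place of $\delta$, and then Lemma 15 with $\nu=\delta/8$. The Yes case is preserved. In the No case, every $\hat L$ of rank at most $k\Lambda^{1-\delta/2}$ satisfies

$$\overline{Cost}(\hat L)\ge\big((1-\nu)(1-\delta/2)-3\nu\big)\mu\ge(1-\delta)\mu .$$

This proves the first statement.

For the second, take $\Lambda=(1-\delta)/(D\epsilon)$ and divide all entries by $D$. Since $m_2=D$, we now have $\mu=1/(DQ)\in[1/(D\Lambda),1]$. At least a fraction $c=1/(D+1)$ of the entries is revealed.

In the Yes case the mean squared error is at most $(D+1)\eta$, and $\eta$ is arbitrary. In the No case it is at least $(1-\delta)\mu\ge\epsilon$ for all ranks up to $k\Lambda^{1-\delta/2}$. This rank exceeds $k/\epsilon^{1-\delta}$ when $\epsilon$ is small. □

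### 3.2 Accuracy and weight ratio

*Proof of Corollary 5.* (a) Take an instance of Theorem 1 with parameters $\Lambda'=\Lambda/(8\epsilon)$, $\eta=1/8$ and $\delta/8$. Append one row and one column of unit weights. Their entries are zero, except for a rational corner entry $a_0$. Choose $a_0$ so that the new matrix $A'$ satisfies $\|A'\|_F^2=t\|A\|_F^2$ with $1/(4\epsilon)\le t\le1/(2\epsilon)$.

In the Yes case, $L\oplus a_0$ has rank at most $k+1$ and cost at most $\|A\|_F^2/8$. Its squared norm is at most

$$(\Lambda'+t)\|A\|_F^2\le(\Lambda/2+1)\|A'\|_F^2\le\Lambda\|A'\|_F^2 .$$

The algorithm would return a matrix of cost at most $\frac58\|A\|_F^2$. For large $\Lambda'$, its rank would be at most $2k(8\Lambda')^{1-\delta}\le k(\Lambda')^{1-\delta/8}$. In the No case, deleting the new row and column shows that any matrix of this rank has cost at least $\frac78\|A\|_F^2$.

(b) Apply Theorem 1 with $\eta=1/(4C)$, $\Lambda=\eta\kappa/4$ and $\delta/2$. The weights lie in $[1/\kappa,1]$, and $\kappa^{1-\delta}\le\Lambda^{1-\delta/2}$ for large $\kappa$. In the Yes case, the algorithm would achieve cost at most $\|A\|_F^2/4$. In the No case, its cost is at least $\|A\|_F^2/2$. □

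## 4 The matching upper bound

In this section, vector norms are not normalized. Let $f_j(x)=\sum_iW_{ij}|A_{ij}-x_i|^p$ be the cost of column $j$. The algorithm of [Bhaskara et al., 2021] maintains vectors $x_j$, initially zero. Write $f_j=f_j(x_j)$ and $g_j=\nabla f_j(x_j)$. Columns with $f_j=0$ have $g_j=0$ and are left out of the sums below.

Each iteration finds a direction $z$ that attains, within a factor $O(p)$, the maximum

$$V=\max_{\|z\|_p=1}\ \sum_j\frac{\langle g_j,z\rangle^2}{f_j^{1-2/p}} .$$

It performs a line search along $z$ in each column and then rescales each column optimally. The rescaling ensures that $\langle g_j,x_j\rangle=0$. By Lemmas 4 and 11 and Theorem 12 of that paper, an iteration takes polynomial time and lowers the total cost by $\Omega_p(V)$.

*Proof of Proposition 3.* We may assume that $L$ has rank exactly $k\ge1$. By [Lewis, 1978], its column space has a basis $U\in\mathbb R^{d\times k}$ whose rows $U_i$ satisfy

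$$\sum_i\|U_i\|_2^{p-2}\,U_i^TU_i=I.$$

Taking traces gives $\sum_i\|U_i\|_2^p=k$. Hölder's inequality then gives $\|c\|_2^2\le k^{1-2/p}\|Uc\|_p^2$ for all $c\in\mathbb R^k$.

For a standard Gaussian $\zeta\in\mathbb R^k$ we have $\mathbb E\|U\zeta\|_p^2\le(\mathbb E\|U\zeta\|_p^p)^{2/p}\le pk^{2/p}$. Using the direction $U\zeta$ in the definition of $V$ and taking expectations,

$$\sum_j\frac{\|U^Tg_j\|_2^2}{f_j^{1-2/p}}\le pk^{2/p}V .$$

Let $\Delta_t=Cost_p(X_t)-Cost_p(L)$, and suppose that it is positive. Convexity and $\langle g_j,x_j\rangle=0$ give

$$\Delta_t\le\sum_j|\langle g_j,L_j\rangle|\le k^{1/2-1/p}\sum_j\|U^Tg_j\|_2\,\|L_j\|_p .$$

By Cauchy–Schwarz, Hölder and the bound $\sum_jf_j\le\|A\|_{F_p}^p$,

$$\Delta_t^2\le pkV\sum_j\|L_j\|_p^2\,f_j^{1-2/p}\le pkV\,\|L\|_{F_p}^2\|A\|_{F_p}^{p-2}.$$

Thus $\Delta_{t+1}\le\Delta_t-\Delta_t^2/B$, where $B=O_p(k\|L\|_{F_p}^2\|A\|_{F_p}^{p-2})$. The gap never increases. While it stays positive, its reciprocal grows by at least $1/B$ per iteration. Hence $\Delta_t\le B/t$. □

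**Remark.** This also matches Corollary 5(b). Let $p=2$, let the weights lie in $[1/\kappa,1]$, and let $L^*$ be an optimal rank $k$ solution, with cost $\mathrm{OPT}$. The rank $k$ truncated SVD $L_0$ of $A$ satisfies $\|A-L_0\|_F^2\le\|A-L^*\|_F^2\le\kappa\,\mathrm{OPT}$. So $L^*-L_0$ has rank at most $2k$ and squared norm at most $4\kappa\,\mathrm{OPT}$. Running the greedy algorithm on $A-L_0$ gives cost $(1+\epsilon)\mathrm{OPT}$ with rank $O(k\kappa/\epsilon)$, for any $\epsilon\in(0,1]$.

## 5 Conclusion

For every $p\ge2$ and fixed additive error, the best rank blow-up achievable in polynomial time is $\Lambda^{2/p\pm o(1)}$ unless $P=NP$, and the greedy algorithm attains it. The lower bound already holds for constant $\Lambda$ and two distinct weights. Our reduction loses a factor $\Lambda^\delta$ and needs a small positive error in the Yes case. We do not know whether either can be avoided.

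## References

[Alon et al., 1986] Alon, N., Babai, L., and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583.

[Arora et al., 1997] Arora, S., Babai, L., Stern, J., and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2):317–331.

[Axiotis and Sviridenko, 2022] Axiotis, K. and Sviridenko, M. (2022). Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In *ICML*. arXiv:2204.08274.

[Bhaskara et al., 2021] Bhaskara, A., Ruwanpathirana, A. K., and Wijewardena, M. (2021). Additive error guarantees for weighted low rank approximation. In *ICML*.

[Chawin and Haviv, 2025] Chawin, D. and Haviv, I. (2025). New hardness results for low-rank matrix completion. arXiv:2506.18440.

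[Cohen et al., 2015] Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. In *ITCS*.

[Gillis and Glineur, 2011] Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 32(4):1149–1165.

[Hardt et al., 2014] Hardt, M., Meka, R., Raghavendra, P., and Weitz, B. (2014). Computational limits for matrix completion. In *COLT*.

[Lewis, 1978] Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63(2):207–212.

[Lin et al., 2026] Lin, H., Mirrokni, V., and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

[Minzer and Zheng, 2024] Minzer, D. and Zheng, K. Z. (2024). Near optimal alphabet-soundness tradeoff PCPs. In *STOC*. Full version: arXiv:2404.07441.

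[Musco et al., 2021] Musco, C., Musco, C., and Woodruff, D. P. (2021). Simple heuristics yield provable algorithms for masked low-rank approximation. In *ITCS*.

[Razenshteyn et al., 2016] Razenshteyn, I., Song, Z., and Woodruff, D. P. (2016). Weighted low rank approximations with provable guarantees. In *STOC*.

[Shalev-Shwartz et al., 2011] Shalev-Shwartz, S., Gonen, A., and Shamir, O. (2011). Large-scale convex minimization with a low-rank constraint. In *ICML*.

[Sherstov, 2011] Sherstov, A. A. (2011). The pattern matrix method. *SIAM Journal on Computing*, 40(6):1969–2000.

[Srebro and Jaakkola, 2003] Srebro, N. and Jaakkola, T. (2003). Weighted low-rank approximations. In *ICML*.

[Woodruff and Yasuda, 2023] Woodruff, D. P. and Yasuda, T. (2023). New subset selection algorithms for low rank approximation: Offline and online. In *STOC*. arXiv:2304.09217.

[Woodruff and Yasuda, 2024] Woodruff, D. P. and Yasuda, T. (2024). Reweighted solutions for weighted low rank approximation. In *ICML*. arXiv:2406.02431.
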